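# A Short Proof of the Accuracy Guarantee for Gapped Set Intersection Size Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Qin and Wang estimate the size of a range gapped set intersection through inner products of multisets, computed from bottom-$k$ sketches. Their main theorem gives a value of $k$ that ensures relative error $\epsilon$ with probability $1-\rho$. We give a short proof of this theorem with its original constants. We work in its setting of fully random hashing and bounded multiplicities, and return the exact answer when both sketches hold their entire input. The proof rests on one identity: whenever the sketch threshold is at least $t$, the estimate is a conditional expectation of the estimate obtained by independent sampling at rate $t$. The identity also gives unbiasedness for $k\ge2$. Finally, we show that one of the theorem's two conditions on $k$ forces complete sketches when $\rho\le 2e^{-2}$, and we remove that condition at the price of a factor $1+\epsilon$ in the other.

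**Categories and Subject Descriptors.** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**Keywords.** Bottom-$k$ Sketch; Inner Product Estimation; Chernoff Bound

## 1. INTRODUCTION

Counting nearby pairs is a basic task in text and event data. Given integer sets $S_A$ and $S_B$, their range gapped intersection consists of the pairs $(a,b)\in S_A\times S_B$ with $0\le b-a\le\delta$. Chen, Qin and Wang [2] write its size as a sum of at most two inner products of multisets, and estimate each from two bottom-$k$ sketches. The accuracy of the method rests on their Theorem 3, a tail bound for this estimator, together with the unbiasedness stated in their Theorem 2.

The estimator adds the weights of the elements whose hash values fall below a threshold $\tau$, and divides by $\tau$. For a fixed threshold, the analysis would be routine. The random threshold causes two difficulties.

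- *Range*: a summand can be arbitrarily large, since $\tau$ can be arbitrarily small.
- *Dependence*: all summands share the factor $1/\tau$. The proof in [2] appeals to negative association, but the summands need not have this property (Example 1).

In this paper, we handle both difficulties in one step. Given the sample and $\tau$, the sampled hash values are independent and uniform below $\tau$. Lowering the threshold to a fixed $t\le\tau$ therefore adds only noise of mean zero. By Jensen's inequality, the Chernoff bound for $t$ also holds for $\tau$ on the event $\tau\ge t$.

**Contributions.** Under the assumptions of Section 3, we obtain the following.

- We prove unbiasedness for $k\ge2$ and the guarantee of [2], with unchanged constants (Theorems 1–3). The proof uses one comparison threshold and no inequality for dependent samples.
- We obtain a sufficient sketch size that is logarithmic in $1/\rho$ for all $\rho\in(0,1)$ (Theorem 4).
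- We show that the first condition on $k$ in [2] is very restrictive, and that it cannot simply be deleted (Section 6).

**Organization of the paper.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 contains the proof. Section 5 applies it to range estimation. Section 6 examines the conditions on $k$, and Section 7 concludes.

## 2. RELATED WORKS

**Unbiased estimation.** The standard proof of unbiasedness fixes all hash values but one [5, 3]. Daliri et al. [4] prove unbiasedness and a variance bound for inner products estimated from two coordinated priority samples. Unbiasedness is thus known, and we include it because it follows from the same identity as the tail bound.

**Tail bounds.** Thorup [9] reduces errors of bottom-$k$ and priority samples to unions of fixed-threshold events. His method works even with limited independence, which ours does not. For a single set and fully random hashing, Aamand et al. [1, Section 2.1] factor the estimate into a count sampled without replacement and the reciprocal of an order statistic, and bound both. These are the closest tail analyses we know. They control the threshold from both sides and divide the permitted error between the threshold and the sample. We need only a lower bound on the threshold and do not divide the error, which is why the constants of [2] come out exactly.

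**Adaptive thresholds.** The ingredients of our argument are known. The invariance of $\tau$ used in Lemma 2 is Ting's *substitutability* [10]. The lemma is an instance of optional stopping for the reverse martingale formed by the number of uniform points below $t$, divided by $t$. This martingale is familiar from multiple testing [8]. Transferring Chernoff bounds by a conditional expectation and Jensen's inequality goes back to Hoeffding [6, Section 6]. Our contribution is to combine these ideas for the present estimator, with a direct proof.

## 3. PRELIMINARIES

### 3.1 Problem Definition

Let $M_A$ and $M_B$ be finite multisets whose sets of distinct elements are $A$ and $B$. For $e\in A\cup B$, let $w_e$ be the product of the two multiplicities of $e$, so that $w_e=0$ outside $A\cap B$. We want to estimate
$$\mu=\langle M_A,M_B\rangle=\sum_e w_e .$$

We assume that $\mu>0$ and that $w_e\le W$ for all $e$. The analysis in [2] takes $W$ to be the maximum gap $N$. Each multiset there merges at most $\lceil\sqrt N\rceil$ sets, so $W=\lceil\sqrt N\rceil^2$ is always valid. Throughout, $\epsilon>0$ and $0<\rho<1$.

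### 3.2 Multiset Bottom-k Sketch

The hash values $h(e)$ are independent and uniform on $(0,1)$. The sketch of a multiset holds its $k$ distinct elements of smallest hash value, with their multiplicities. In [2] it is built by merging the bottom-$k$ sketches of several sets and truncating. This loses no multiplicity, because an element among the $k$ smallest of a union is among the $k$ smallest of every constituent set containing it.

Let $\tau$ be the least $s$ such that $A$ or $B$ has at least $k$ hash values $\le s$, and let $\tau=1$ if there is no such $s$. Define
$$Z(t)=\frac1t\sum_e w_e\,\mathbf 1[h(e)<t],\qquad 0<t\le1 .$$
The estimator in [2, Eq. (3)] is $Z(\tau)$.

Put $n=\max\{|A|,|B|\}$. If $k\ge n$, the sketches hold both multisets completely, and we return the exact value. Thus
$$\hat t_r=Z(\tau)\ \text{ if } k<n,\qquad \hat t_r=\mu\ \text{ if } k\ge n .$$
The theorem of [2] caps $k$ at $n$, and it needs this convention. For example, if $A=B$ and $k=n=2$, then $Z(\tau)$ has a continuous distribution and cannot meet every accuracy target.

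### 3.3 Notations

**Table 1: Summary of Notations**

| Symbol | Explanation |
|---|---|
| $n$ | number of elements in the larger of $A$ and $B$ |
| $u$ | number of elements in $A\cup B$ |
| $W$ | upper bound on the weights $w_e$ |
| $R$ | the sample $\{e\in A\cup B: h(e)<\tau\}$ |
| $c$ | $\epsilon^2/(2+\epsilon)$ |
| $\mathrm{Bin}(m,p)$ | a binomial variable with $m$ trials and success probability $p$ |

## 4. ANALYSIS OF THE ESTIMATOR

### 4.1 The Fixed Threshold Baseline

We recall the usual Chernoff calculation, restricted to an event.

**Lemma 1.** *Let $m>0$. Suppose that a random variable $Y$ and an event $G$ satisfy*
$$\mathbf E\big[e^{\theta Y}\mathbf 1_G\big]\le\exp\big(m(e^\theta-1)\big)\quad\text{for all real }\theta. \tag{1}$$
*Then $\Pr[G,\ Y\ge(1+\epsilon)m]$ and $\Pr[G,\ Y\le(1-\epsilon)m]$ are each at most $e^{-cm}$. Moreover, (1) holds for every $G$ if $Y$ has mean $m$ and is a sum of independent $[0,1]$-valued variables.*

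*Proof.* For the upper tail, apply Markov's inequality with $\theta=\ln(1+\epsilon)$. The resulting exponent is $m(\epsilon-(1+\epsilon)\ln(1+\epsilon))\le-cm$, since $\ln(1+\epsilon)\ge2\epsilon/(2+\epsilon)$. For the lower tail, take $\theta=-\epsilon$. The exponent is $m(e^{-\epsilon}-1+\epsilon-\epsilon^2)\le-m\epsilon^2/2\le-cm$.

For $X\in[0,1]$, convexity gives $\mathbf Ee^{\theta X}\le1+(e^\theta-1)\mathbf EX\le\exp((e^\theta-1)\mathbf EX)$. Multiplying these bounds proves the last assertion. □

For fixed $t$, the variable $tZ(t)/W$ is such an independent sum, with mean $t\mu/W$. The next example shows that $Z(\tau)$ behaves differently.

**Example 1.** Let $A=B$, $w_e=1$ and $3\le k<n$. The summands of $Z(\tau)$ are $a_e=\mathbf 1[e\in R]/\tau$. Here $R$ is a uniform $(k-1)$-subset of $A$, independent of $\tau$. For $e\ne f$ and $x>1$,
$$\frac{\Pr[a_e>x,\ a_f>x]}{\Pr[a_e>x]\,\Pr[a_f>x]}=\frac{n(k-2)}{(n-1)(k-1)}\cdot\frac1{\Pr[\tau<1/x]} .$$
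This tends to infinity with $x$, so the summands are not negatively associated.

### 4.2 Lowering the Threshold

**Lemma 2.** *Fix $t\in(0,1]$. On the event $\tau\ge t$,*
$$\mathbf E[\,Z(t)\mid R,\tau\,]=Z(\tau).$$

*Proof.* Moving hash values that lie below $\tau$ to other positions below $\tau$ does not change $\tau$. Indeed, let $s_0<\tau$ be the largest old or new position. For $s\ge s_0$, the numbers of hash values $\le s$ in $A$ and in $B$ are unchanged, and at $s_0$ both are less than $k$.

Fix a set $S\subseteq A\cup B$ and the hash values outside $S$. Let $\sigma$ be the threshold obtained by setting all values in $S$ to $0$. Applying the invariance in both directions, we see that $R=S$ exactly when
$$h(e)\ge\sigma\ \text{ for all } e\notin S\qquad\text{and}\qquad h(e)<\sigma\ \text{ for all } e\in S,$$
and in that case $\tau=\sigma$. The first requirement involves only the fixed values. Hence, given $R$ and $\tau$, the hash values in $R$ are independent and uniform on $(0,\tau)$.

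If $\tau\ge t$, elements outside $R$ contribute nothing to $Z(t)$. Each $e\in R$ contributes $w_e/t$ with conditional probability $t/\tau$. The conditional expectation is therefore $\sum_{e\in R}w_e/\tau=Z(\tau)$. □

### 4.3 Unbiasedness and Concentration

**Theorem 1** ([2, Theorem 2]). *If $k\ge2$, then $\mathbf E[Z(\tau)]=\mathbf E[\hat t_r]=\mu$.*

*Proof.* By Lemma 2 and $\mathbf E[Z(t)]=\mu$,
$$\mathbf E\big[Z(\tau)\mathbf 1_{\tau\ge t}\big]=\mu-\mathbf E\big[Z(t)\mathbf 1_{\tau<t}\big].$$
If $\tau<t$, at least two hash values lie below $t$. The last expectation is thus at most $\sum_e(w_e/t)\sum_{f\ne e}t^2\le\mu ut$. Let $t\downarrow0$ and use monotone convergence. □

The restriction $k\ge2$ is necessary, since $Z(\tau)=0$ when $k=1$.

**Theorem 2.** *For every $k\ge1$ and $t\in(0,1]$,*
$$\Pr\big[|Z(\tau)-\mu|\ge\epsilon\mu\big]\le\Pr[\tau<t]+2e^{-ct\mu/W}.$$

*Proof.* Let $G=\{\tau\ge t\}$, $Y=tZ(\tau)/W$ and $m=t\mu/W$. By Lemma 2 and the conditional Jensen inequality, for all real $\theta$,
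$$\mathbf E\big[e^{\theta Y}\mathbf 1_G\big]\le\mathbf E\big[e^{\theta tZ(t)/W}\mathbf 1_G\big]\le\exp\big(m(e^\theta-1)\big).$$
Apply Lemma 1 and add the probability that $G$ fails. □

### 4.4 Choosing the Sketch Size

It remains to choose $t$. For $1\le j\le n$, let
$$F(j)=\int_0^{j/(n+2)}\frac{x^{j-1}(1-x)^{u-j}}{\mathrm B(j,u-j+1)}\,dx=\Pr\Big[\mathrm{Bin}\Big(u,\frac j{n+2}\Big)\ge j\Big].$$
Both expressions give the probability that the $j$-th smallest of $u$ uniform values lies below $j/(n+2)$. Eq. (5) of [2] is the condition $F(j)\le\rho/2$. As in the proof there, $k_1$ denotes a size from which this condition holds. Proposition 1 below shows that it is enough to check the condition at $j=k_1$.

**Theorem 3** ([2, Theorem 3]). *Let $k_1$ be a positive integer such that $F(j)\le\rho/2$ for $k_1\le j<n$, and let*
$$k_2=\frac{(n+2)W}{\mu}\cdot\frac{2+\epsilon}{\epsilon^2}\ln\frac4\rho .$$
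*If $k=\min\{\max\{k_1,\lceil k_2\rceil\},\,n\}$, then $\Pr[|\hat t_r-\mu|\le\epsilon\mu]\ge1-\rho$.*

*Proof.* If $k=n$, the answer is exact. Otherwise apply Theorem 2 with $t=k/(n+2)$. The event $\tau<t$ requires at least $k$ of the $u$ hash values to lie below $t$, so its probability is at most $F(k)\le\rho/2$. Since $k\ge k_2$, the second term is also at most $\rho/2$. □

This completes the proof of the guarantee in [2]. A slightly smaller $t$ removes the need for $k_1$.

**Theorem 4.** *If*
$$k\ge(1+\epsilon)\cdot\frac{nW}{\mu}\cdot\frac{2+\epsilon}{\epsilon^2}\ln\frac4\rho ,$$
*then $\Pr[|\hat t_r-\mu|\le\epsilon\mu]\ge1-\rho$.*

*Proof.* We may assume $k<n$. Take $t=k/((1+\epsilon)n)$. If $\tau<t$, then $A$ or $B$ has at least $(1+\epsilon)nt$ hash values below $t$. Each count is stochastically dominated by $\mathrm{Bin}(n,t)$. Lemma 1 and $\mu\le nW$ give
$$\Pr[\tau<t]\le2e^{-cnt}\le2e^{-ct\mu/W}.$$
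By Theorem 2, the failure probability is at most $4e^{-ct\mu/W}\le\rho$. □

## 5. APPLICATIONS

The range estimator of [2] adds the estimates of at most two inner products. An inner product equal to zero is always estimated exactly. Suppose that $k$ meets the bound of Theorem 4, with $\rho/2$ in place of $\rho$, for each nonzero inner product. By the union bound, the range estimate then has relative error at most $\epsilon$ with probability at least $1-\rho$. The two estimates may share the same hash function.

## 6. THE CONDITIONS ON THE SKETCH SIZE

This section compares Theorems 3 and 4. The proofs in Section 4 do not depend on it.

### 6.1 The First Condition

**Proposition 1.** *Suppose that $1\le k_1\le n$ and $F(k_1)\le\rho/2$. Then $u\le n+1$, the function $F$ is non-increasing on $\{1,\dots,n\}$, and $\rho>2e^{-2}$.*

*Proof.* Put $L=n+2$ and $d=L-u$. If a binomial variable has an integer mean, that mean is a median [7]. Hence $u\ge L$ would give $F(k_1)\ge\Pr[\mathrm{Bin}(L,k_1/L)\ge k_1]\ge1/2$, which is impossible. So $d\ge1$.

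For $1\le j<n$, put $p=j/L$ and $q=(j+1)/L$. The two expressions for $F$ give
$$\frac{F(j+1)-F(j)}{\binom uj}=(u-j)\int_p^qx^j(1-x)^{u-j-1}\,dx-p^j(1-p)^{u-j}. \tag{2}$$
The function $x^j(1-x)^{L-j}$ is largest at $p$. The integral is therefore at most
$$p^j(1-p)^{L-j}\int_p^q(1-x)^{-d-1}dx=\frac{p^j(1-p)^{u-j}}d\left[\Big(1-\frac1{L-j}\Big)^{-d}-1\right].$$
Bernoulli's inequality gives $(1-\frac1{L-j})^d\ge\frac{u-j}{L-j}$, so the bracket is at most $d/(u-j)$. Thus (2) is non-positive. Finally,
$$\rho/2\ge F(k_1)\ge F(n)\ge\Big(\frac n{n+2}\Big)^n>e^{-2}.\qquad\square$$

Consequently, Theorem 3 prescribes complete sketches whenever $\rho\le2e^{-2}\approx0.27$ or $u\ge n+2$. Theorem 4 has neither restriction.

### 6.2 The Second Condition

The condition $k\ge k_2$ alone is not sufficient, so some correction such as the factor in Theorem 4 is needed.

**Example 2.** Let $A=B$, $w_e=W$ for all $e$, and $\epsilon=1$. For $2\le k<n$ we have $\hat t_r/\mu=(k-1)/(n\tau)$. The estimate fails whenever $\tau<(k-1)/(2n)$. As $n\to\infty$, the probability of this event tends to
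$$\Pr\big[\mathrm{Poisson}(\tfrac{k-1}2)\ge k\big]\ge e^{-(k-1)/2}\frac{((k-1)/2)^k}{k!}=\exp\big(-k(\ln2-\tfrac12)-O(\log k)\big),$$
by Stirling's formula. Meanwhile $k_2\to3\ln(4/\rho)$, and $3(\ln2-\frac12)<0.58$. Hence, for small enough $\rho$ and then large enough $n$, the choice $k=\lceil k_2\rceil$ fails with probability at least $\rho^{0.58}>\rho$.

## 7. CONCLUSIONS

With fully random hashing, the multiset bottom-$k$ estimate is a conditional expectation of a fixed-threshold estimate whenever the sketch threshold is the larger of the two. Together with the ordinary Chernoff calculation, this proves the accuracy theorem of Chen, Qin and Wang with its original constants. A second choice of the fixed threshold gives a sufficient sketch size that is logarithmic in $1/\rho$ at every confidence level.
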